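\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title{The Exact Price of One-Bit Clustering\\ in Two-Component Sub-Gaussian Mixtures}
\author{Claude}
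\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy is lost when $n$ samples from a symmetric two-component mixture in $\R^p$ are clustered from one bit per entry, that is, from $p$ bits per sample. The guarantee of Chen and Yang inflates the noise variance by a factor of at least $2\log(np)$. We show that the optimal factor is $4/3$. A polynomial-time vector quantizer followed by Lloyd's iterations attains this factor in the misclassification exponent and in the exact recovery threshold. It allows arbitrary centers and sub-Gaussian noise with dependent, asymmetric entries, and $p$ may grow arbitrarily slowly or quickly with $n$. Under Gaussian noise, we prove a matching lower bound for every non-interactive encoder and every estimator, including when $p\gg n$. We also remove the logarithm for the original dithered quantizer, and obtain the factor $\pi/2$ for signs of randomly rotated samples.
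\end{abstract}

\section{Introduction}

When data are collected on many devices and clustered at a server, each sample has to be compressed before anything is known about the clusters. A natural budget is one bit per entry. Chen and Yang \cite{CY} recently showed that the labels can still be recovered on this budget, provided the clusters are further apart than unquantized data would require. This leads to a quantitative question:
\[
\textit{How much separation does the best one-bit scheme need?}
\]
We answer it for the model
\begin{equation}\label{model}
X_i=\eta_i\theta+\varepsilon_i\in\R^p,\qquad i=1,\dots,n,
\end{equation}
where the center $\theta$ and the labels $\eta\in\{-1,1\}^n$ are unknown and the noise is $\sigma$-sub-Gaussian. An estimator is judged by its misclassification rate $\ell(\hat\eta,\eta)=\frac1n\min_{s=\pm1}\#\{i:\hat\eta_i\ne s\eta_i\}$. Define
\[
r_{n,s}=\frac{\|\theta\|^2/s^2}{\sqrt{\|\theta\|^2/s^2+p/n}},\qquad
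\bar\Delta^2=\sigma^2\bigg(1+\sqrt{1+\frac{2p}{n\log n}}\bigg)\log n .
\]
For unquantized Gaussian data, Ndaoud \cite{Nd} proved that the minimax rate is $\exp(-(1+o(1))r_{n,\sigma}^2/2)$ and that the threshold for exact recovery is $\|\theta\|^2=\bar\Delta^2$.

The closest earlier work is \cite{CY}. There the server sees $\sign(X_i+\tau_i)$ with $\tau_i\sim{\rm Unif}[-\lambda,\lambda]^p$, and the noise has independent symmetric entries. For a center that is not too spiky, \cite[Theorem 2.1]{CY} gives
\begin{equation}\label{CYbound}
\ell(\hat\eta,\eta)\le\exp\Big(-\frac{1-o(1)}2r_{n,\lambda}^2\Big)
\quad\text{when}\quad
\lambda\ge\|\theta\|_\infty+\sigma\sqrt{2(1+\nu)\log(np)},
\end{equation}
with probability at least $1-r_{n,\lambda}^{-1/2}-2(np)^{-\nu}$. The resulting exact recovery guarantee needs $\|\theta\|^2\ge2\log(np)\bar\Delta^2$ and $p\gtrsim\log n$. A random rotation removes the spikiness condition in high dimension, but the logarithmic factor remains. The lower bound in \cite{CY} concerns this one quantizer, and matches \eqref{CYbound} only when $p\ll n\|\theta\|^2/\lambda^2$.

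We show that the correct noise level for one-bit clustering is
\[
\sigma_*=\sqrt{4/3}\,\sigma .
\]
If $p\to\infty$ and $1\ll r_{n,\sigma_*}^2\ll n$, then the minimax rate over all encoders and estimators is $\exp(-(1+o(1))r_{n,\sigma_*}^2/2)$, and the exact recovery threshold is $\frac43\bar\Delta^2$. Thus one bit per entry retains at least $9/16$ of the unquantized exponent, whereas \eqref{CYbound} retains at most a fraction $1/(2\log(np))$.

The number $3/4=1-2^{-2}$ is familiar from Gaussian rate--distortion theory and spherical coding \cite{Wy,Sa}. Zhu and Lafferty \cite{ZL} used spherical codes, with a few extra bits for the norm, in quantized mean estimation. Kipnis and Reeves \cite{KR} showed that, for Lipschitz estimators, a random spherical code of rate one acts like added Gaussian noise of variance about $(\sigma^2+\|\theta\|^2/p)/3$. This suggests the factor $4/3$ when $\|\theta\|^2\ll\sigma^2p$. It does not provide error exponents or a converse for clustering, and it suggests a larger loss for stronger signals, which we show does not occur. Signs of rotated vectors have been used for mean estimation \cite{DRIVE} and nearest-neighbor search \cite{GL}.

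\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $H(M)=M-\diag(M)$ for the hollowed matrix, and $x_\pm=\max\{\pm x,0\}$. We set $\sign(0)=1$. The letters $c,C,C_0,C_1$ stand for positive universal constants, with $C_0$ sufficiently large. A random vector $\xi$ is $s$-sub-Gaussian if $\E e^{\ip v\xi}\le e^{s^2\|v\|^2/2}$ for all $v$. Mutual information $I$, differential entropy $\Ent$ and relative entropy $\KL$ are in nats, and $\mathcal W_2$ is the quadratic Wasserstein distance.

\medskip\noindent\textbf{Overview.}
Section \ref{sec:main} describes the quantizer and states the upper bounds. Section \ref{sec:lower} gives the converse, and Section \ref{sec:concl} lists what is left open. All proofs are in the appendices.

\section{Main Results}\label{sec:main}

Our noise assumption is weaker than that of \cite{CY}: the entries need not be independent or symmetric.

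\begin{assumption}\label{ass}
The vectors $\varepsilon_1,\dots,\varepsilon_n$ are independent and $\sigma$-sub-Gaussian.
\end{assumption}

We quantize the length and the direction of each sample separately. Let $R_1,\dots,R_n$ be independent Haar orthogonal matrices, independent of the data and known to the server. Given a gain map $g:[0,\infty)\to[0,\infty)$ and a shape map $\psi:\Sp^{p-1}\to\Sp^{p-1}$, device $i$ sends $g(\|X_i\|)$ and $\psi(R_iX_i/\|X_i\|)$. (If $X_i=0$, it uses any fixed direction.) The server forms
\begin{equation}\label{quant}
\hat X_i=g(\|X_i\|)\,R_i^T\psi\big(R_iX_i/\|X_i\|\big).
\end{equation}
Our gain map $g_\Lambda$ rounds down to the grid $\{0\}\cup\{\Lambda e^{-j/p}:j=0,\dots,2p^2\}$. It takes $b_p=\lceil\log_2(2p^2+2)\rceil$ bits, and its range parameter must satisfy
\begin{equation}\label{range}
4(\|\theta\|+\sigma\sqrt p)\le\Lambda\le4e^p(\|\theta\|+\sigma\sqrt p).
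\end{equation}
Our shape map $\psi_k$, constructed in Lemma \ref{lem:code}, cuts its input into blocks of length about $k$ and looks up each block in a table. It takes the remaining $p-b_p$ bits and satisfies
\begin{equation}\label{cover}
\ip{\psi_k(u)}u\ge\frac{\sqrt3}2\Big(1-\frac{C\log k}k\Big)\qquad\text{for every }u\in\Sp^{p-1}.
\end{equation}
We choose $k=\min\{p,\lceil\log_2n\rceil\}$. Given the rotations and tables, encoding one sample costs $O(p^2+pn^2)$ operations. The server then runs the algorithm of \cite{Nd}, which is also the one used in \cite{CY}.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1} (Hollowed Lloyd iterations). Input: $\hat Y=[\hat X_1,\dots,\hat X_n]$.\\[2pt]
\emph{Initialization.} Set $\hat\eta^0=\sign(\hat v)$, where $\hat v$ is a unit eigenvector for the largest eigenvalue of $H(\hat Y^T\hat Y)$.\\[2pt]
\emph{Refinement.} For $t\ge0$, set $\hat\eta^{t+1}=\sign(H(\hat Y^T\hat Y)\hat\eta^t)$.}}
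\end{center}

\subsection{Recovery Guarantees}

\begin{theorem}[Partial recovery]\label{thm:main}
Let Assumption \ref{ass} and \eqref{range} hold, and use the $p$-bit quantizer \eqref{quant} with $g_\Lambda$ and $\psi_k$. Put $r=\min\{r_{n,\sigma_*},\sqrt n\}$ and suppose $\min\{p,r\}\ge C_0$. Then for every $t\ge\log_4n$,
\begin{gather}
\E\,\ell(\hat\eta^t,\eta)\le\exp\Big(-\frac{(1-\epsilon)r^2}2\Big),\label{mainE}\\
\PP\bigg(\ell(\hat\eta^t,\eta)\le\exp\Big(-\frac{(1-\epsilon)r_{n,\sigma_*}^2}2\Big)\bigg)\ge1-e^{-r},\label{mainP}
\end{gather}
where $\epsilon=C\big(\frac1r+\frac1{\sqrt p}+\frac{\log\log n}{\log n}\big)$.
\end{theorem}

Besides replacing $\lambda$ by $\sigma_*$ in \eqref{CYbound}, the theorem has no spikiness condition and no upper limit on the signal-to-noise ratio, and its failure probability is exponentially small in $r$.

\begin{corollary}[Exact recovery]\label{cor:exact}
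Use the same quantizer under Assumption \ref{ass} and \eqref{range}. Suppose $\min\{n,p\}\ge C_0$ and
\[
\|\theta\|^2\ge\Big(1+\frac C{\sqrt{\log n}}+\frac C{\sqrt p}\Big)\,\frac43\bar\Delta^2 .
\]
Then, for every $t\ge\log_4n$, we have $\hat\eta^t=\pm\eta$ with probability at least $1-e^{-\sqrt{\log n}}$.
\end{corollary}

\begin{rem}
The bounds do not depend on where $\Lambda$ lies in the exponentially wide window \eqref{range}, so there is no bias--variance trade-off to tune. Any dithering level admissible in \cite[Theorem 2.1]{CY} satisfies $\|\theta\|_\infty+\sigma\le\lambda\le\|\theta\|$, and then $\Lambda=4\sqrt p\,\lambda$ is admissible here.
\end{rem}

\subsection{Recovery Guarantees under Sign Quantization}

The quantizer above has the same budget as that of \cite{CY}, but it does not act entry by entry and it uses shared randomness. The next theorem shows that neither feature is needed to remove the logarithm.

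\begin{theorem}[Partial recovery from signs]\label{thm:sign}
Let $t\ge\log_4n$.

(i) Suppose the $\varepsilon_i$ are i.i.d.\ with independent, symmetric, $\sigma$-sub-Gaussian entries. Run Algorithm 1 on $\sign(X_i+\tau_i)$, with independent dithers $\tau_i\sim{\rm Unif}[-\lambda,\lambda]^p$ and $\lambda\ge\|\theta\|_\infty+s\sigma$ for some $s\ge2$. Put $\lambda'=\lambda/(1-2e^{-s^2/2})$. If $r=\min\{r_{n,\lambda'},\sqrt n\}\ge C_0$, then
\[
\E\,\ell(\hat\eta^t,\eta)\le\exp\big(-(1-C/r)r^2/2\big).
\]

(ii) Let Assumption \ref{ass} and \eqref{range} hold. Use \eqref{quant} with $g_\Lambda$ and
\[
\psi(u)=(\sign u_1,\dots,\sign u_{p'},0,\dots,0)/\sqrt{p'},\qquad p'=p-b_p.
\]
Then for every $r$ with $C_0\le r\le\min\{r_{n,\sigma\sqrt{\pi/2}},\sqrt n,c\sqrt p\}$,
\[
\E\,\ell(\hat\eta^t,\eta)\le\exp\big(-(1-C/r-Cr/\sqrt p)r^2/2\big).
\]
\end{theorem}

Part (i) concerns exactly the quantizer and algorithm of \cite{CY}. With $s=\sqrt{2(1+\nu)\log(np)}$ and Markov's inequality it recovers \eqref{CYbound}, but it also permits constant $s$. Part (ii) gives exact recovery above $\frac\pi2\bar\Delta^2$ when $p\gg\log n$, without dithering.

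\subsection{Technical Overview (Theorem \ref{thm:main})}

{\bf (A) Moving the quantization error to the test direction.} Apart from the rounding of its length, $\hat X_i$ is $X_i$ turned in a uniformly random direction, through an angle of at most about $30^\circ$. The isotropy of the error is known \cite{GL,ALO}. It implies that the law of $\ip{\hat X_i}v$ is unchanged if we turn $v$ and leave $X_i$ alone (Lemma \ref{lem:reverse}). After this exchange the noise is still exactly $\sigma$-sub-Gaussian, and the signal shrinks by at most about $\cos30^\circ=\sqrt3/2$. This holds however large $\|\theta\|^2/p$ is.

{\bf (B) Reducing to one margin.} We follow the contraction argument of \cite{Nd}, allowing random weights on the samples. The error of the iterates is then controlled by the inner product of one sample with the signed average of the others.

{\bf (C) Bounding the margin.} We bound that average uniformly over the weights, so rounding and overflow of the lengths do no harm. We then apply (A) to the remaining sample. We never require all $n$ samples to be quantized well, which is why $p\gtrsim\log n$ is not needed.

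\section{Minimax Lower Bound}\label{sec:lower}

A \emph{one-bit protocol} consists of measurable encoders $f_i:\R^p\to\{0,1\}^p$ and an estimator $\hat\eta$ based on $f_1(X_1),\dots,f_n(X_n)$. All of these may depend on $n,p,\sigma,\Delta$ and on a shared random seed independent of the data. This covers every scheme above and those of \cite{CY}. Let $\Theta=\{\theta:\Delta\le\|\theta\|\le2\Delta\}$. Below, infima are over protocols and suprema are over $\Theta\times\{-1,1\}^n$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\varepsilon_i\sim N(0,\sigma^2I_p)$, and let $r$ be the value of $r_{n,\sigma_*}$ at $\|\theta\|=\Delta$. Suppose $n,p,r\to\infty$ with $r^2=o(n)$. Then
\begin{equation}\label{lowerE}
\inf\sup\E\,\ell(\hat\eta,\eta)\ge\exp\Big(-\frac{1+o(1)}2r^2\Big).
\end{equation}
If also $r^2\le2(1-\delta_0)\log n$ for a fixed $\delta_0\in(0,1)$, then
\begin{equation}\label{lowerP}
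\inf\sup\PP(\hat\eta\ne\pm\eta)\ge\delta_0/2-o(1).
\end{equation}
\end{theorem}

\begin{rem}
The choice $\Lambda=8(\Delta+\sigma\sqrt p)$ satisfies \eqref{range} throughout $\Theta$. Hence Theorem \ref{thm:main} shows that \eqref{lowerE} is an equality, with no condition on $p/n$ or $\Delta^2/p$. Now let $n,p\to\infty$ and fix $\delta_0\in(0,1)$. Exact recovery is possible at $\Delta^2=(1+\delta_0)\frac43\bar\Delta^2$ by Corollary \ref{cor:exact}. At $\Delta^2=(1-\delta_0)\frac43\bar\Delta^2$ we have $2(1-\delta_0)^2\log n\le r^2\le2(1-\delta_0)\log n$, so by \eqref{lowerP} no protocol succeeds with probability tending to one.
\end{rem}

\begin{proof}[Overview of the proof]
We put a Gaussian prior on $\theta$. For each $i$ we construct an alternative law under which $\eta_i$ cannot be guessed, and show that its log-likelihood ratio has mean at most about $r^2/2$. In low dimension, it is enough to make the $i$th message independent of $\theta$. We bound the cost of doing so with the coupling that Bai, Wu and \"Ozg\"ur \cite{BWO} used for information-constrained transport. In high dimension this cost is too large. We therefore also move $\theta$ slightly, in a direction determined by the $i$th message. The cost of this move for the other messages is governed by their Fisher information, a quantity studied under bit constraints in \cite{BHO}. We need a sharp bound on its Frobenius norm (Lemma \ref{lem:fisher}). To control the $i$th message for an arbitrary encoder, we reveal a weak Gaussian observation of $X_i$. This is the pinning idea, in the Gaussian form of \cite{EM}.
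\end{proof}

\section{Conclusion}\label{sec:concl}

For symmetric two-component mixtures in growing dimension, one bit per entry costs exactly a factor $4/3$ in squared separation. We have not determined the sharp constant for bounded $p$, for interactive protocols, or for more than two components. We also have not shown that $\pi/2$ is optimal among entrywise quantizers, or that the failure probability in \eqref{lowerP} tends to one.

\appendix

\section{Proof of Theorem \ref{thm:main} (Partial Recovery)}

We will use the scaling relation
\begin{equation}\label{scale}
x^2r_{n,s}\le r_{n,s/x}\le x\,r_{n,s}\qquad(0<x\le1),
\end{equation}
which is immediate from the definition. All our upper bounds follow from the next statement.

\begin{prop}\label{prop:upper}
Let Assumption \ref{ass} hold and write $\Delta=\|\theta\|$. Let $g$ and $\psi$ be measurable. Suppose $0\le g(x)\le x$ for all $x$, and $g(x)\ge(1-1/p)x$ on $[\Delta/p,\,4(\Delta+\sigma\sqrt p)]$. Suppose $\ip{\psi(u)}u\ge0$ for all $u$, and let $A$ be this inner product at a uniform $u\in\Sp^{p-1}$. Let $\rho\in[1/2,1]$ and $r$ satisfy
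\[
\min\{p,r\}\ge C_0,\qquad r\le\min\{r_{n,\sigma/\rho},\sqrt n\},\qquad\PP(A<\rho)\le e^{-r^2}.
\]
Put $\epsilon_0=1/r+1/\sqrt p$. Then Algorithm 1 applied to \eqref{quant} satisfies $\E\,\ell(\hat\eta^t,\eta)\le e^{-(1-C\epsilon_0)r^2/2}$ for all $t\ge\log_4n$.
\end{prop}

\begin{proof}
Rescale so that $\sigma=1$, and put $\gamma=1+\Delta^2/(p-1)$. From $r\le r_{n,1}$ we get $\Delta\ge r$ and $\sqrt{p/n}\le\Delta^2/r$. Together with $n^{-1/2}\le1/r$, this gives
\begin{equation}\label{basic}
\frac{\Delta^2}n+\Delta+\gamma\Big(1+\sqrt{\frac pn}\Big)\le C\epsilon_0\Delta^2,\qquad
\frac{\gamma p}n\le\frac pn+\frac{2\Delta^2}n .
\end{equation}

\paragraph{Step 1. The quantized samples.}
Let $\tilde X_j$ be \eqref{quant} with $g(\|X_j\|)$ replaced by $\|X_j\|$. Let $A_j=\ip{\psi(u_j)}{u_j}$, where $u_j=R_jX_j/\|X_j\|$. Write
\[
\eta_j\tilde X_j=A_j\theta+\xi_j,\qquad \eta_j\hat X_j=d_j\theta+\omega_j\xi_j,\qquad d_j=\omega_jA_j,
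\]
where $\omega_j=g(\|X_j\|)/\|X_j\|\in[0,1]$ and $0/0=0$. For a fixed $v$, let $v_\perp$ be its component orthogonal to $\theta$. By Lemma \ref{lem:reverse}, conditionally on $A_j$,
\begin{equation}\label{rep}
\ip{\xi_j}v\overset d=\sqrt{1-A_j^2}\,\Delta\|v_\perp\|\,\zeta+\ip{\eta_j\varepsilon_j}{v'}.
\end{equation}
Here $\|v'\|=\|v\|$, the pair $(\zeta,v')$ is independent of $\varepsilon_j$, and $\zeta$ is distributed as a coordinate of a uniform point on $\Sp^{p-2}$. Thus $|\zeta|\le1$, and comparing even moments gives $\E e^{s\zeta}\le e^{s^2/(2(p-1))}$. So, given $A_1,\dots,A_n$, the $\xi_j$ are independent and $\sqrt\gamma$-sub-Gaussian, and each $\ip{\xi_j}\theta$ is $\Delta$-sub-Gaussian.

Call $j$ \emph{bad} if $A_j<\rho$ or $\omega_j<1-1/p$, and \emph{good} otherwise. If $\|X_j\|<\Delta/p$, then $\ip{\eta_j\varepsilon_j}\theta<-(1-1/p)\Delta^2$. Also $\PP(\|X_j\|>4(\Delta+\sqrt p))\le e^{-\Delta^2}$ by Lemma \ref{lem:conc}(b). Hence
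\[
\PP(j\text{ is bad})\le q_0:=3e^{-(1-2/p)r^2/2}.
\]
Put $\Xi=[\xi_1,\dots,\xi_n]$. Let $\mathcal E$ be the event that at most $\epsilon_0n$ indices are bad and
\begin{equation}\label{event}
\|\Xi^T\theta\|\le3\Delta\sqrt n,\qquad
\|\Xi\|_F^2\le\gamma(np+7n\sqrt p),\qquad
\|H(\Xi^T\Xi)\|_{op}\le C\gamma(n+\sqrt{np}).
\end{equation}
Markov's inequality, Lemma \ref{lem:conc}(b) in dimensions $n$ and $np$, and Lemma \ref{lem:conc}(c) give $\PP(\mathcal E^c)\le rq_0+3e^{-2n}$.

\paragraph{Step 2. Initialization and contraction.}
In this step we work on $\mathcal E$. Let $G$ have zero diagonal and off-diagonal entries $\ip{\eta_i\hat X_i}{\eta_j\hat X_j}/n$. Put $D=G-\Delta^2dd^T/n$ and $\Omega=\diag(\omega_1,\dots,\omega_n)$. Then
\[
nD=-\Delta^2\diag(dd^T)+H\big(d\theta^T\Xi\Omega+\Omega\Xi^T\theta d^T\big)+\Omega H(\Xi^T\Xi)\Omega .
\]
Since $\|H(M)\|_{op}\le2\|M\|_{op}$, \eqref{basic} and \eqref{event} give $\|D\|_{op}\le\alpha\Delta^2$, where $\alpha=C_1\epsilon_0$ and $C_1\ge1$. Taking $C_0$ large makes $\alpha$ small.

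Every good index has $d_j\ge0.49$, so $n/5\le\|d\|^2\le n$. The vector $(\eta_j\hat v_j)_j$ is a leading eigenvector of $G$. By the Davis--Kahan theorem \cite[Theorem 4.5.5]{Ve}, it lies within $C\alpha$ of $s\,d/\|d\|$ for some sign $s$. Let $x^t_j=s\eta_j\hat\eta^t_j$ and $e_t=\#\{j:x_j^t=-1\}$. Then $e_0\le\epsilon_0n+C\alpha^2n\le2\alpha n$. Moreover, $x_i^{t+1}=1$ whenever $(Gx^t)_i>0$.

Let $N=\#\{i:(G\one)_i\le8\alpha\Delta^2\}$. If $e_t\le2\alpha n$, then
\[
(Gx^t)_i\ge(G\one)_i-4\alpha\Delta^2-|(D(x^t-\one))_i|,\qquad\|D(x^t-\one)\|^2\le4\alpha^2\Delta^4e_t .
\]
An index not counted by $N$ can therefore be wrong at time $t+1$ only if $|(D(x^t-\one))_i|>4\alpha\Delta^2$. It follows that $e_{t+1}\le N+e_t/4$.

If $N\le\alpha n$, induction gives $e_t\le2\alpha n$ for all $t$, and $e_t\le\frac43N+2\alpha$ for $t\ge\log_4n$. As $e_t$ and $N$ are integers, $e_t\le2N$. If $N>\alpha n$, then trivially $e_t\le N/\alpha$. Since $2\le1/\alpha\le r$, in both cases
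\begin{equation}\label{contract}
\ell(\hat\eta^t,\eta)\le rN/n\qquad\text{on }\mathcal E .
\end{equation}

\paragraph{Step 3. A sharp bound on the margin.}
We have $(G\one)_i=\omega_i\ip{A_i\theta+\xi_i}{v_i}$, where $v_i=\frac1n\sum_{j\ne i}\eta_j\hat X_j$ is independent of $(A_i,\xi_i)$. Write $v_i=\bar d\theta+y$, with $\bar d=\frac1n\sum_{j\ne i}d_j$ and $y=\frac1n\sum_{j\ne i}\omega_j\xi_j$. Whatever the weights are,
\[
|\ip y\theta|\le\frac{\|\Xi^T\theta\|}{\sqrt n},\qquad
\|y\|^2\le\frac{\|\Xi\|_F^2}{n^2}+\frac{\|H(\Xi^T\Xi)\|_{op}}n .
\]
By \eqref{basic} and \eqref{event}, on $\mathcal E$ the vector $v_i$ lies in the deterministic set $\mathcal V$ of all vectors $\bar d\theta+y$ with
\[
\rho(1-C\epsilon_0)\le\bar d\le1,\quad|\ip y\theta|\le C\epsilon_0\Delta^2,\quad
\|y\|^2\le\min\Big\{\frac pn+C\epsilon_0\Delta^2,\ C\gamma\Big(1+\frac pn\Big)\Big\}.
\]
Fix $v\in\mathcal V$ and condition on a value $A_i\ge\rho$. Then
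\[
A_i\ip\theta v\ge(1-C\epsilon_0)\rho\bar d\Delta^2,\qquad\|v\|^2\le(1+C\epsilon_0)(\bar d^2\Delta^2+p/n).
\]
In \eqref{rep}, we have $\zeta\ge-\min\{1,2r/\sqrt p\}$ except with probability at most $e^{-r^2}$. Because $r\le\Delta$, we also have $\sqrt\gamma\min\{1,2r/\sqrt p\}\le4\Delta/\sqrt p$. As $\|v_\perp\|\le\|y\|$, the first term of \eqref{rep} is then at least
\[
-C\Delta^2\sqrt{1/p+1/n}\ge-C\epsilon_0\Delta^2.
\]
The second term of \eqref{rep} is $\|v\|$-sub-Gaussian. Therefore
\[
\PP\big(\ip{A_i\theta+\xi_i}v\le16\alpha\Delta^2\,\big|\,A_i\big)
\le e^{-r^2}+\exp\Big(-\frac{(1-C\epsilon_0)\rho^2\bar d^2\Delta^4}{2(\bar d^2\Delta^2+p/n)}\Big)
\le2e^{-(1-C\epsilon_0)r^2/2}.
\]
The last step uses $\bar d\ge\rho(1-C\epsilon_0)$ and $\rho^4\Delta^4/(\rho^2\Delta^2+p/n)=r_{n,1/\rho}^2\ge r^2$.

\paragraph{Step 4. Conclusion.}
Good indices have $\omega_i\ge1/2$, so Step 3 gives $\E[N\one_{\mathcal E}]/n\le q_0+2e^{-(1-C\epsilon_0)r^2/2}$. Combining this with \eqref{contract}, the bound on $\PP(\mathcal E^c)$ and $r^2\le n$, we get $\E\,\ell(\hat\eta^t,\eta)\le Cre^{-(1-C\epsilon_0)r^2/2}$. Finally, $Cr\le e^r\le e^{\epsilon_0r^2}$.
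\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{range} and $\sigma\le\|\theta\|$, the smallest positive grid point $\Lambda e^{-2p}$ is at most $\|\theta\|/p$. Consecutive grid points have ratio $e^{-1/p}\ge1-1/p$. So $g_\Lambda$ meets the conditions of Proposition \ref{prop:upper}. Let $\rho$ be the right side of \eqref{cover}. Then $\PP(A<\rho)=0$, and \eqref{scale} lets us apply the proposition with $\frac43\rho^2r$ in place of $r$. This proves \eqref{mainE}, because $\frac{\log k}k\le C\big(\frac1{\sqrt p}+\frac{\log\log n}{\log n}\big)$.

If $r=r_{n,\sigma_*}$, Markov's inequality gives \eqref{mainP} after adding $2/r$ to $\epsilon$. Otherwise $r=\sqrt n$, and $\PP(\ell>0)\le n\E\ell\le ne^{-n/4}\le e^{-r}$.
\end{proof}

\section{Proof of Corollary \ref{cor:exact} (Exact Recovery)}

\begin{proof}
Solving a quadratic shows that $r_{n,\sigma_*}^2=2\log n$ exactly when $\|\theta\|^2=\frac43\bar\Delta^2$. So $r\ge\sqrt{\log n}$, and Theorem \ref{thm:main} applies with $\epsilon\le\epsilon_1:=C_1(1/\sqrt{\log n}+1/\sqrt p)\le1/4$. Take $C=2C_1$ in the corollary. By \eqref{scale}, $r_{n,\sigma_*}^2\ge2(1+2\epsilon_1)\log n$. Since $(1-\epsilon_1)(1+2\epsilon_1)>1$, the event in \eqref{mainP} forces $\ell<1/n$, that is, $\ell=0$.
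\end{proof}

\section{Proof of Theorem \ref{thm:sign} (Partial Recovery from Signs)}

\begin{proof}
(i) Let $T_\lambda$ be truncation to $[-\lambda,\lambda]$. Averaging over the dither gives
\[
m_j(x):=\E[\lambda\sign(x+\varepsilon_{1j}+\tau_{1j})]=\E\,T_\lambda(x+\varepsilon_{1j}).
\]
This function is odd, because the noise is symmetric. It is Lipschitz, and for almost every $x$ with $|x|\le\|\theta\|_\infty$ its derivative is $\PP(|x+\varepsilon_{1j}|<\lambda)\ge1-2e^{-s^2/2}$. Hence
\[
\lambda\sign(X_i+\tau_i)=\eta_i\theta'+\varepsilon_i',\qquad\theta'_j=m_j(\theta_j),\qquad\|\theta'\|\ge(1-2e^{-s^2/2})\|\theta\|.
\]
The entries of $\varepsilon_i'$ are independent and centered, and each lies in an interval of length $2\lambda$. By Hoeffding's lemma, $\varepsilon'_i$ is $\lambda$-sub-Gaussian. Apply Proposition \ref{prop:upper} to this new mixture, with $\rho=1$ and with $g$ and $\psi$ the identity maps. Since $r\le\|\theta\|/\|\theta\|_\infty\le\sqrt p$, we have $p\ge C_0$ and $\epsilon_0\le2/r$.

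(ii) Here $A=\sum_{j\le p'}|u_j|/\sqrt{p'}$ is a $1$-Lipschitz function of $u$. For $Z\sim N(0,I_p)$ we have $\sqrt{2/\pi}=\E\|Z\|\cdot\E|u_1|\le\sqrt p\,\E|u_1|$, so $\E A\ge\sqrt{2p'/(\pi p)}$. Concentration on the sphere \cite[Theorem 5.1.4]{Ve} gives $\PP(|A-\E A|\ge x)\le2e^{-cpx^2}$. Thus $\PP(A<\rho)\le e^{-r^2}$ for $\rho=\sqrt{2/\pi}\,(1-Cr/\sqrt p)\ge1/2$. By \eqref{scale}, Proposition \ref{prop:upper} applies with $\frac\pi2\rho^2r$ in place of $r$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower} (Minimax Lower Bound)}

Set $\sigma=1$ and $\kappa=3/4$. Give $\eta$ the uniform prior and, independently, give $\theta$ the prior $\pi=N(0,aI_p)$ with $a=(1+p^{-1/4})\Delta^2/p$. By Chebyshev's inequality, $\pi(\Theta)\to1$. Also
\[
\bar r^2:=\frac{\kappa^2a^2pn}{1+\kappa an}=(1+o(1))r^2 .
\]
All estimates below are uniform over deterministic protocols and over $i$. They can be averaged over the seed, so we may assume the protocol is deterministic.

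\subsection*{Step 1. A change of measure}

Fix $T\subset\{1,\dots,n\}$ with $|T|r^2=o(n)$. Let $m_j$ be the $j$th message. For $j\in T$ we allow $m_j$ to contain, besides $f_j(X_j)$, a noisy observation of $X_j$ specified in Step 4. Put $z_j=(\eta_j,m_j)$ and $W=(z_j)_{j\notin T}$. Let $P$ be the joint law of $(\theta,z_1,\dots,z_n)$, and let $P_\theta$ be the conditional law given $\theta$, under which the $z_j$ are independent.

Fix $i\in T$ and write $m=m_i$. Let $K_\phi(m)$ be the likelihood of $m$ when $X_i\sim N(\phi,I_p)$. Given a law $q\ll K_0$ and a function $h=h(m)\in\R^p$, define a law $Q_i$ as follows.
\begin{enumerate}
\item Draw $\vartheta\sim\pi$, $m\sim q$ and a uniform sign $\eta_i$ independently. Draw $W$ from $P_\vartheta$.
\item Set $\theta=\vartheta+\eta_ih$. Draw $z_j$ from $P_\theta$ for $j\in T\setminus\{i\}$.
\end{enumerate}
The density $L_i=dQ_i/dP$ depends only on $(\theta,W,z_i)$. On $\{\eta_i=\pm1\}$ it equals
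\begin{equation}\label{Lpm}
L^\pm=\frac{\pi(\vartheta)\,q(m)}{\pi(\vartheta\pm h)\,K_{\pm\vartheta+h}(m)}\cdot\frac{P_\vartheta(W)}{P_{\vartheta\pm h}(W)} .
\end{equation}
Let $\Psi=\max\{\log L^+,\log L^-\}$, which is a function of $(\vartheta,m,W)$.

\begin{prop}\label{prop:lower}
One can choose the side observation, $q$ and $h$ so that:
\begin{enumerate}
\item[(a)] $\E_{Q_i}\Psi\le(1+o(1))r^2/2$;
\item[(b)] $\E_{Q_i}\|h\|^2\le Cr^2/n$;
\item[(c)] the laws of $(\theta,W)$ under $Q_i$ and $P$ are at total variation distance $o(1)$.
\end{enumerate}
\end{prop}

We first deduce the theorem, and then prove the proposition in Steps 3 and 4.

\subsection*{Step 2. From the proposition to the theorem}

Let $\tilde\eta_i=\hat\eta_i\sign(\sum_{j\ne i}\hat\eta_j\eta_j)$. This is a function of $m_i$ and $(z_j)_{j\ne i}$. If $\ell(\hat\eta,\eta)<1/4$ and $n\ge4$, then $|\ip{\hat\eta}\eta|>2$, so all these signs equal the optimal global sign. Hence, in all cases,
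\begin{equation}\label{align}
\frac1n\sum_{i=1}^n\one(\tilde\eta_i\ne\eta_i)\le4\,\ell(\hat\eta,\eta).
\end{equation}

Fix $\delta\in(0,1)$ and let $B=\exp(r^2/(2(1-\delta)))$. Since $\E_{Q_i}\Psi_-\le\E_{Q_i}[1/L^+]\le1$, part (a) and Markov's inequality for $\Psi_+$ give $Q_i(\Psi\le\log B)\ge\delta-o(1)$.

Let $Q_i'$ be defined like $Q_i$, but with the $z_j$, $j\in T\setminus\{i\}$, drawn from $P_\vartheta$. Under $Q_i'$, the label $\eta_i$ is independent of $(\Psi,\tilde\eta_i)$. By data processing and (b), $\KL(Q_i'\|Q_i)\le|T|\,\E\|h\|^2/2=o(1)$. Pinsker's inequality and $\log L_i\le\Psi$ now give
\begin{equation}\label{key}
Q_i(\tilde\eta_i\ne\eta_i,\ L_i\le B)\ge\delta/2-o(1).
\end{equation}

To prove \eqref{lowerE}, take $T=\{i\}$. By (c), $Q_i(\theta\in\Theta)\to1$, so \eqref{key} yields
\[
P(\tilde\eta_i\ne\eta_i,\ \theta\in\Theta)\ge(\delta/2-o(1))/B.
\]
Average over $i$, use \eqref{align} and $r\to\infty$, and then let $\delta\downarrow0$.

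To prove \eqref{lowerP}, take $\delta<\delta_0$ and $|T|=\lfloor n/\log^2n\rfloor$. Then $B/|T|\to0$. Let $\mathcal F=\{\hat\eta\ne\pm\eta\}$ and
\[
\bar L=\frac1{|T|}\sum_{i\in T}L_i\one(L_i\le B).
\]
As $\{\tilde\eta_i\ne\eta_i\}\subset\mathcal F$, \eqref{key} gives $\E_P[\bar L\one_{\mathcal F}]\ge\delta/2-o(1)$. Under $P$ the summands are independent given $(\theta,W)$, so $\E_P\Var(\bar L\mid\theta,W)\le B/|T|\to0$. By (c), $\E_P[L_i\mid\theta,W]\to1$ in $L^1(P)$, uniformly in $i$. Hence $\E_P(\bar L-1)_+\to0$, and $P(\mathcal F,\ \theta\in\Theta)\ge\delta/2-o(1)$. Let $\delta\uparrow\delta_0$.

\subsection*{Step 3. Proof of Proposition \ref{prop:lower} when $a>n^{-1/2}$}

Here $\kappa ap=(1+o(1))r^2$. Use no side observation and take $h=0$, so that (b) and (c) are trivial. Let $s^2=1+a/4$, let $X\sim N(0,s^2I_p)$, and let $q$ be the law of $m=f_i(X)$.

For each value of $m$, couple the conditional law of $2X/s$ optimally with a standard Gaussian vector $Z$. Then $Z$ is independent of $m$. By Talagrand's inequality (Lemma \ref{lem:gauss}) and $I(X;m)\le p\log2$,
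\[
\E\|2X/s-Z\|^2\le2\KL\big(N(0,4I_p)\,\|\,N(0,I_p)\big)+2I(X;m)\le3p .
\]
Expanding the square gives $\E\ip XZ\ge sp/2$. With a fresh standard Gaussian vector $Z'$, put
\[
\vartheta=\frac{\sqrt a}s\Big(\frac{\sqrt a}2Z+Z'\Big).
\]
Then $\vartheta\sim\pi$ is independent of $m$, as under $Q_i$, and $\E\ip X\vartheta\ge ap/4$. Also $I(X;\vartheta)\le I(Z;\vartheta)=p\log s$, so $\Ent(X\mid\vartheta)\ge\frac p2\log(2\pi e)$. By data processing,
\begin{align}
\E\log L^+=\E\,\KL(q\|K_\vartheta)
&\le\E\,\KL\big({\rm Law}(X\mid\vartheta)\,\|\,N(\vartheta,I_p)\big)\nonumber\\
&=-\Ent(X\mid\vartheta)+\frac p2\log(2\pi)+\frac12\E\|X-\vartheta\|^2\nonumber\\
&\le\frac p2\Big(-1+s^2+a-\frac a2\Big)=\frac{\kappa ap}2 .\label{transport}
\end{align}

It remains to compare the two signs. Let $F_m(\phi)=\log K_\phi(m)$. Its gradient is the mean of a standard Gaussian vector conditioned on an event of probability $K_\phi(m)$. Talagrand's inequality therefore gives $\|\nabla F_m\|^2\le-2F_m$. By \eqref{transport}, $-\E F_m(\vartheta)\le\kappa ap/2+p\log2$. Given $m$, the variables $F_m(\vartheta)$ and $F_m(-\vartheta)$ have the same law, so the Poincar\'e inequality yields
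\[
\E|\log L^+-\log L^-|=\E|F_m(\vartheta)-F_m(-\vartheta)|\le2\sqrt{a(\kappa ap+2p\log2)}\le C\Big(\frac{r^2}{\sqrt p}+r\Big).
\]
This is $o(r^2)$, and (a) follows from \eqref{transport}.

\subsection*{Step 4. Proof of Proposition \ref{prop:lower} when $a\le n^{-1/2}$}

\paragraph{The side observation.}
Under $P$, let $\phi=\eta_i\theta\sim\pi$. Then $X_i=\phi+\varepsilon_i$, and $U=X_i/\sqrt{1+a}$ is standard Gaussian. For $s\ge0$, let $Y_s=\sqrt s\,U+Z$ with a fresh standard Gaussian vector $Z$, and define
\[
\mu(s)=\E\big\|U-\E[U\mid f_i(X_i),Y_s]\big\|^2\in[0,p].
\]
Put $s_0=n^{-1/4}$. The differences $\mu(ja)-\mu((j+1)a)$ for $0\le j<\lceil s_0/a\rceil$ sum to at most $p$. So some $s\in[0,s_0]$ satisfies
\begin{equation}\label{pin}
\mu(s)-\mu(s+a)\le ap/s_0 .
\end{equation}
Take $m=(f_i(X_i),Y_s)$, and let $q$ be its law under $P$. Define
\[
S=S(m)=\E_P[\varepsilon_i\mid m],\qquad h=\beta S,\qquad\beta=\frac a{1+\kappa an}.
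\]
By Jensen's inequality, $S$ is $1$-sub-Gaussian, $\E\|S\|^2\le p$ and $\E\|S\|^3\le Cp^{3/2}$. Moreover, $S=\E[U\mid m]/\sqrt{1+a}$ and $I(U;m)\le p\log2+ps/2\le(1+s_0)p\log2$. For $\Sigma=\E SS^T$, Lemma \ref{lem:fisher} gives
\begin{equation}\label{Sigma}
\|\Sigma\|_F\le(1+s_0)\kappa\sqrt p,\qquad\tr\Sigma\le(1+s_0)\kappa p .
\end{equation}
The choice of $\beta$ gives the identity
\begin{equation}\label{balance}
\frac{(a-\beta)^2}a\,\kappa p+n\beta^2\kappa^2p=\bar r^2 .
\end{equation}
In particular $p\beta^2\le Cr^2/n=o(1)$, which proves (b).

\paragraph{Proof of (c).}
For $j\notin T$, write $X_j=\eta_j(\theta+Z_j)$. Under $P$, the vector $(\theta,(Z_j)_{j\notin T})$ is a centered Gaussian. Under $Q_i$ it is shifted by $(u,-u,\dots,-u)$, where $u=\eta_i\beta S$ is independent of the Gaussian part. The second moment of the likelihood ratio of this mixture is $\E\exp((a^{-1}+n-|T|)\ip u{u'})$, where $u'$ is an independent copy of $u$. Since $(a^{-1}+n)\beta^2\le\beta/\kappa$, Lemma \ref{lem:conc}(a) bounds it by $(1-\beta^2/\kappa^2)^{-p/2}=1+o(1)$. This implies (c).

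\paragraph{Proof of (a).}
Let $\pi_m(\phi)=\pi(\phi)K_\phi(m)/q(m)$ be the posterior density of $\phi$. Let $\gamma_m$ be the density of $N(aS,aI_p)$, and put $\Phi_m=\log(\pi_m/\gamma_m)$. With $\phi^\pm=\pm\vartheta+h$, \eqref{Lpm} becomes
\[
\log L^\pm=\underbrace{\log\frac{\pi(\vartheta)}{\gamma_m(\phi^\pm)}}_{T_1^\pm}
+\underbrace{\big(-\Phi_m(\phi^\pm)\big)}_{T_2^\pm}
+\underbrace{\log\frac{P_\vartheta(W)}{P_{\vartheta\pm h}(W)}}_{T_3^\pm}.
\]

\emph{First term.} We have $T_1^\pm=\frac{(a-\beta)^2}{2a}\|S\|^2\mp\frac{a-\beta}a\ip\vartheta S$. By \eqref{balance}, the linear part has second moment at most $Cr^2$. By \eqref{Sigma},
\begin{equation}\label{T1}
\E\max_\pm T_1^\pm\le(1+s_0)\frac{(a-\beta)^2}{2a}\kappa p+Cr .
\end{equation}

\emph{Second term.} Up to an affine function of $\phi$, the function $\Phi_m(\phi)+\|\phi\|^2/2$ is a log-Laplace transform. It is therefore smooth and convex. With conditional expectations taken under $P$,
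\[
\nabla\Phi_m(\phi)=\E[\varepsilon_i\mid\phi,m]-S=\big(\E[X_i\mid\phi,m]-\E[X_i\mid m]\big)-\big(\phi-\E[\phi\mid m]\big).
\]
Now $\sqrt{(1+a)/a}\,\phi=\sqrt a\,U+Z'$, where $Z'$ is standard Gaussian and independent of $(U,Z)$. So observing $(Y_s,\phi)$ is equivalent, for estimating $U$, to observing $Y_{s+a}$. The first bracket thus has second moment $(1+a)(\mu(s)-\mu(s+a))$. The second has second moment at most $ap$. By \eqref{pin}, $\mathcal I:=\E_P\|\nabla\Phi_m(\phi)\|^2\le Cap/s_0$. Since $a^2p=\bar r^2(1+\kappa an)/(\kappa^2n)\le Cr^2n^{-1/2}$, we obtain
\[
a\mathcal I\le Cr^2n^{-1/4}.
\]
Lemma \ref{lem:gauss} gives $\E\,\mathcal W_2^2(\pi_m,\gamma_m)\le a^2\mathcal I$. Given $m$, each of $\phi^\pm$ has law $N(\beta S,aI_p)$. So it can be coupled with some $\phi^0\sim\pi_m$ in such a way that
\[
\E\|\phi^\pm-\phi^0\|^2\le2a^2\mathcal I+2(a-\beta)^2p\le Car^2 .
\]
By convexity,
\[
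\Phi_m(\phi^\pm)\ge\Phi_m(\phi^0)+\ip{\nabla\Phi_m(\phi^0)}{\phi^\pm-\phi^0}-\tfrac12\|\phi^\pm-\phi^0\|^2.
\]
Also $\E(\Phi_m(\phi^0))_-\le\E e^{-\Phi_m(\phi^0)}=1$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{T2}
\E\max_\pm T_2^\pm\le\sum_\pm\E(\Phi_m(\phi^\pm))_-\le2+Cr\sqrt{a\mathcal I}+Car^2=o(r^2).
\end{equation}

\emph{Third term.} Condition on $(\vartheta,m)$. For $j\notin T$, now write $X_j=\eta_j(\vartheta+Z_j)$ with $Z_j$ standard Gaussian, and let $V_j=\ip h{Z_j}$. Then
\[
\frac{P_{\vartheta\pm h}(z_j)}{P_\vartheta(z_j)}=\E\big[e^{\pm V_j-\|h\|^2/2}\,\big|\,z_j\big].
\]
Let $\hat V_j$, $v_j$ and $w_j$ be the mean, variance and third absolute central moment of $V_j$ given $z_j$. By Lemma \ref{lem:mgf},
\[
\max_\pm T_3^\pm\le\Big|\sum_{j\notin T}\hat V_j\Big|+\sum_{j\notin T}\Big(\frac{\|h\|^2-v_j}2+w_j\Big).
\]
The $\hat V_j$ are independent and centered, with variance at most $\|h\|^2$, and $\E w_j\le C\|h\|^3$. Moreover, $\E(\|h\|^2-v_j)=h^TJ_jh$, where $J_j=\Cov(\E[Z_j\mid z_j])$ depends on $\vartheta$ but not on $m$. Since $\eta_j$ is independent of $Z_j$, we have $I(Z_j;z_j)\le p\log2$. Lemma \ref{lem:fisher} gives $\|J_j\|_F\le\kappa\sqrt p$ for every $\vartheta$. Averaging over $m$ and using \eqref{Sigma},
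\[
\E_m\,h^TJ_jh=\beta^2\tr(\Sigma J_j)\le(1+s_0)\beta^2\kappa^2p .
\]
Finally, $n\E\|h\|^2\le Cr^2$ and $n\E\|h\|^3\le Cr^3/\sqrt n$. Therefore
\begin{equation}\label{T3}
\E\max_\pm T_3^\pm\le(1+s_0)\frac{n\beta^2\kappa^2p}2+Cr+\frac{Cr^3}{\sqrt n}.
\end{equation}
Add \eqref{T1}, \eqref{T2} and \eqref{T3}, and use \eqref{balance} and $1\ll r\ll\sqrt n$. This gives (a), and completes the proofs of Proposition \ref{prop:lower} and Theorem \ref{thm:lower}. \qed

\section{Technical Lemmas}

\begin{lem}[Shape map]\label{lem:code}
For $C_0\le k\le p$ there is a map $\psi_k:\Sp^{p-1}\to\Sp^{p-1}$ that satisfies \eqref{cover} and whose value is specified by $p-b_p$ bits. It can be evaluated from two fixed tables in $O(p4^k)$ operations.
\end{lem}

\begin{proof}
The tables come from the classical random covering argument \cite{Wy}. Let $k\le d<2k$ and define $\rho'>0$ by $1-\rho'^2=k^{20/d}/4$. A cap $\{w\in\Sp^{d-1}:\ip wu\ge\rho'\}$ has area at least that of its base. Hence its normalized measure is at least $(1-\rho'^2)^{d/2}/(2d)\ge2^{-d}k^9/4$. Draw $2^{d-\lceil6\log_2k\rceil}$ independent uniform points. A given cap contains none of them with probability at most $e^{-k^3/8}$. Take a union bound over a $(1/k)$-net with at most $(3k)^{2k}$ points. With probability close to one, every unit vector then has inner product at least $\rho'-1/k\ge\frac{\sqrt3}2-\frac{C\log k}k=:\rho_k$ with some drawn point. Fix such a table.

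Split $u$ into $M=\lfloor p/k\rfloor$ blocks $u^{(l)}$. All have length $k$ except the last, whose length is in $[k,2k)$. Let $c_l$ be a table entry maximizing $\ip{c_l}{u^{(l)}}$, and let $N_l=\lfloor k\sqrt M\|u^{(l)}\|\rfloor+1$. Define $\psi_k(u)=(N_lc_l)_{l\le M}/\|N\|$. Since $\|N\|\le(k+1)\sqrt M$,
\[
\ip{\psi_k(u)}u\ge\rho_k\frac{\sum_lN_l\|u^{(l)}\|}{\|N\|}\ge\frac k{k+1}\rho_k ,
\]
which proves \eqref{cover}.

The $c_l$ take at most $p-6M\log_2k$ bits. Encode $N_l$ by the Elias prefix code, of length $2\lfloor\log_2N_l\rfloor+1$. As $\sum_lN_l\le(k+1)M$, concavity bounds the total by $M(2\log_2(k+1)+1)$. As $p\le2kM\le(2k)^M$, we also have $b_p\le M(2\log_2(2k)+3)$. For large $k$, these last two quantities sum to at most $6M\log_2k$.
\end{proof}

\begin{lem}[Exchanging sample and direction]\label{lem:reverse}
Let $R$ be Haar and independent of $X$. Put $u=X/\|X\|$, $A=\ip{\psi(Ru)}{Ru}$ and $\tilde X=\|X\|R^T\psi(Ru)$. Then $A$ is independent of $X$, and for every fixed $v\ne0$,
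\[
\big(A,\ip{\tilde X}v\big)\overset d=\big(A,\ip X{v'}\big),\qquad v'=Av+\sqrt{1-A^2}\,\|v\|\,w,
\]
where $w$ is uniform on the unit sphere of $v^\perp$ and independent of $(A,X)$.
\end{lem}

\begin{proof}
Condition on $X=x$. The vector $Ru$ is uniform, so the law of $A$ does not depend on $x$. Let $O$ be orthogonal with $Ou=u$. Replacing $R$ by $RO$ preserves the law of $R$ and the value of $A$, and maps $\tilde X$ to $O^T\tilde X$. So, given $A$, the component of $\tilde X$ orthogonal to $u$ has a uniform direction. Consequently, given $A$,
\[
\ip{\tilde X}v\overset d=A\ip xv+\sqrt{1-A^2}\sqrt{\|x\|^2\|v\|^2-\ip xv^2}\;\zeta,
\]
where $\zeta$ is a coordinate of a uniform point on $\Sp^{p-2}$. The right side is symmetric in $x$ and $v$, and it also has the law of $\ip x{v'}$.
\end{proof}

\begin{lem}\label{lem:conc}
Let $\xi_1,\dots,\xi_n\in\R^p$ be independent and $1$-sub-Gaussian, and let $\Xi=[\xi_1,\dots,\xi_n]$.
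\begin{enumerate}
\item[(a)] $\E e^{s\ip{\xi_1}{\xi_2}}\le(1-s^2)^{-p/2}$ for $|s|<1$.
\item[(b)] $\PP(\|\xi_1\|^2>p+2\sqrt{px}+2x)\le e^{-x}$ for $x>0$.
\item[(c)] $\|H(\Xi^T\Xi)\|_{op}\le C(n+\sqrt{np})$ with probability at least $1-e^{-2n}$.
\end{enumerate}
\end{lem}

\begin{proof}
For an independent standard Gaussian vector $Z$,
\[
\E e^{s\ip{\xi_1}{\xi_2}}\le\E e^{s^2\|\xi_1\|^2/2}=\E e^{s\ip{\xi_1}Z}\le\E e^{s^2\|Z\|^2/2}=(1-s^2)^{-p/2}.
\]
This is (a). Part (b) is the main theorem of \cite{HKZ} for the identity matrix. For (c) we use standard decoupling; compare \cite{AFW}. For a unit vector $x$ and a uniformly random subset $S$ of $\{1,\dots,n\}$,
\[
x^TH(\Xi^T\Xi)x=4\,\E_S\Big\langle\sum_{i\in S}x_i\xi_i,\sum_{j\notin S}x_j\xi_j\Big\rangle .
\]
Given $S$, the two sums are independent and $1$-sub-Gaussian. By Jensen's inequality and (a), the left side has moment generating function at most $e^{16ps^2}$ for $|s|\le1/8$. Its absolute value therefore exceeds $y$ with probability at most $2e^{-c\min\{y^2/p,\,y\}}$. Take $y=C(n+\sqrt{np})$ and a union bound over a $1/4$-net with at most $9^n$ points.
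\end{proof}

\begin{lem}[Fisher information of a message]\label{lem:fisher}
Let $Z\sim N(0,I_p)$, and suppose $I(Z;m)\le(1+s)p\log2$ with $s\ge0$. Then $J=\Cov(\E[Z\mid m])$ satisfies $\|J\|_F^2\le(1+s)(3/4)^2p$.
\end{lem}

\begin{proof}
The residual $Z-\E[Z\mid m]$ has covariance $I_p-J$. Gaussian laws maximize entropy for a given covariance, so $I(Z;m)\ge-\frac12\log\det(I_p-J)$. Write the eigenvalues of $J$ as $1-e^{-t_l}$, and put $t_*=\log4$. Then $t_l\ge0$ and $\sum_lt_l\le(1+s)pt_*$.

The derivative of $\log(1-e^{-t})$ with respect to $\log t$ is $t/(e^t-1)$, which is decreasing. The tangent at $t_*$ therefore gives $1-e^{-t}\le\frac34(t/t_*)^\nu$ with $\nu=(\log4)/3$. Since $2\nu<1$, Jensen's inequality yields
\[
\|J\|_F^2\le(3/4)^2\sum_l(t_l/t_*)^{2\nu}\le(3/4)^2p\,(1+s)^{2\nu}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:mgf}
If $V$ is centered, $v=\E V^2$ and $w=\E|V|^3<\infty$, then $\log\E e^V\ge v/2-w$.
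\end{lem}

\begin{proof}
Jensen's inequality and $e^x\ge1+x+x^2/2+x^3/6$ give $\E e^V\ge1+y$, where $y=(v/2-w/6)_+$. Now use $\log(1+y)\ge y-y^{3/2}$ and $y^{3/2}\le(v/2)^{3/2}\le w/2$.
\end{proof}

\begin{lem}[Gaussian inequalities \cite{Ta,Gr}]\label{lem:gauss}
Let $\gamma=N(\mu,aI_p)$ and let $\nu$ be a probability measure. Then $\mathcal W_2^2(\nu,\gamma)\le2a\KL(\nu\|\gamma)$ (Talagrand). If $d\nu/d\gamma=e^\Phi$ with $\Phi$ smooth, then $\KL(\nu\|\gamma)\le\frac a2\E_\nu\|\nabla\Phi\|^2$ (log-Sobolev). For smooth $F\in L^2(\gamma)$, we have $\Var_\gamma F\le a\E_\gamma\|\nabla F\|^2$ (Poincar\'e).
\end{lem}

\end{document}
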